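# The Lower Bound for Learning Intervals from Noisy Examples: a Leave-One-Out Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Gentile–Helmbold lower bound on the sample size needed to PAC learn unions of intervals under classification noise. The proof erases one interval of the target and compares the learner's behavior before and after. It uses the Cauchy–Schwarz and Markov inequalities, and needs no packing, no counting of concepts and no entropy. One explicit bound gives all three parts of the theorem, for every number of intervals and every confidence level.

## 1 Introduction

Label noise can change how the cost of learning grows with the accuracy. Without noise, the general lower bound for a class of VC-dimension $d_{VC}$ is $\Omega(d_{VC}/\epsilon)$ examples [9]. Gentile and Helmbold [11, Theorem 6] proved that unions of intervals require

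$$\Omega\Big(\frac{d_{VC}}{\epsilon(1-2\eta)^2}\log\frac1\epsilon\Big)$$

examples when labels are flipped at a rate $\eta$ bounded away from 0 and 1. Their theorem also covers vanishing and zero noise rates. We take it as the main result of their paper and reprove all of it. Their results on other learning models are not treated here.

The original proof counts the concepts in a ball, deduces a covering bound, and extracts a well-separated subclass. It then applies data processing and Fano's inequality. It ends with three estimates of the binary entropy, one for each noise regime.

The later proofs of such logarithmic bounds that we know of follow the same plan: build a packing, then apply a Fano-type inequality. They include those of Massart and Nédélec [15], Raginsky and Rakhlin [16], and Zhivotovskiy and Hanneke [17]. The general inequalities of Duchi and Wainwright [8] and of Chen, Guntuboyina and Zhang [7] avoid the packing, but still require the size of a ball and a divergence bound for the whole sample.

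We look instead at a single interval of the target. It has about $1/\epsilon$ possible positions, and a successful learner must often find the right one. If the interval is erased, the learner finds its position only by chance. Closing this gap takes about $\log(1/\epsilon)$ noisy labels inside the interval, and at least one label when there is no noise. With $k$ intervals in the target, only about one example in $k/\epsilon$ falls there.

Section 2 fixes the model and Section 3 sets up the comparison. Section 4 proves the three facts we need, and Section 5 combines them.

## 2 Preliminary definitions and notation

Let $\mathcal P$ be the uniform distribution on $[0,1]$, and let $\mathcal C_k$ be the class of unions of $k\ge1$ intervals. Its VC-dimension is $d_{VC}=2k$.

In the *classification noise model* [1], a sample for a set $c$ consists of $m$ independent instances drawn from $\mathcal P$. Each is labeled by the indicator of $c$, and each label is then flipped independently with probability $\eta$. A *learning function* $A$ maps the sample and independent random bits to an arbitrary Borel set $h$. It may depend on all the parameters of the problem. As in [11], all functions are assumed measurable.

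**Definition 1** *The function $A$* $(\epsilon,\delta)$-learns *$\mathcal C_k$ if, for every $c\in\mathcal C_k$, its output on a sample for $c$ satisfies $\mathcal P(h\,\Delta\,c)<\epsilon$ with probability at least $1-\delta$.*

Throughout, $0<\epsilon<1/16$, $0<\delta<1$ and $\eta\ne1/2$. We write

$$\beta=1-\delta,\qquad T=\Big\lfloor\frac1{2\epsilon}\Big\rfloor\ge8,\qquad K=\frac{(1-\eta)^2}{\eta}+\frac{\eta^2}{1-\eta}=1+\frac{(1-2\eta)^2}{\eta(1-\eta)}>1.$$

For $\eta\in\{0,1\}$ we set $K=\infty$, with $K^0=1$ and $1/\ln K=0$.

## 3 The method of erasing one interval

Cut $[0,1]$ into $k$ equal *blocks*, and each block into $T$ equal *cells*. A cell has length $1/(kT)\ge2\epsilon/k$. In each block $i$, choose a cell $J_i$ uniformly and independently.

A hypothesis $h$ yields a *guess* $G_i$ for $J_i$, namely the cell of block $i$ that overlaps $h$ most (the leftmost in case of a tie). We score the guesses against chance:

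$$Y_i=\mathbf 1\{G_i=J_i\}-\frac1T,\qquad Y=\frac1k\sum_{i=1}^kY_i .$$

All these scores lie in $[-1,1]$. We compare the mean of $F=YY_i$ in two experiments, for an index $i$ that will be fixed in Lemma 1.

1. In the *real* experiment, $A$ receives a sample for $c=J_1\cup\dots\cup J_k$. Expectation is written $E$.
2. In the *erased* experiment, $A$ receives a sample for $c\setminus J_i$, but its guesses are still scored against $J_1,\dots,J_k$. Expectation is written $E'$.

The ingredients have earlier sources. The family of targets is that of [11], up to the cell length. Working one coordinate at a time is Assouad's idea [2], and it is known to give logarithmic factors in sparse estimation [5, 14]. Removing the planted item is familiar from bandit lower bounds [3]. Cancelling the cross terms of a second moment by leaving one variable out is standard in algorithmic stability [4, 10]. The Cauchy–Schwarz step is the Hammersley–Chapman–Robbins inequality [6], and [7, 12] use the same $\chi^2$ comparison in place of Fano's inequality. What we add is their combination into a proof of this theorem.

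## 4 Bounding $F$ in the two experiments

First, learning forces $F$ to have a large mean in the real experiment.

**Lemma 1** *If $A$ $(\epsilon,\delta)$-learns $\mathcal C_k$, then $E[YY_i]\ge\beta\,\dfrac{k+3}{8k}$ for some $i$.*

*Proof.* If $G_j\ne J_j$, then the error of $h$ within block $j$ is at least

$$\mathcal P(G_j\cap h)+\mathcal P(J_j\setminus h)\ \ge\ \mathcal P(J_j\cap h)+\mathcal P(J_j\setminus h)\ \ge\ 2\epsilon/k .$$

So when $\mathcal P(h\,\Delta\,c)<\epsilon$, fewer than $k/2$ guesses are wrong, and at least $(k+1)/2$ are right. Since $T\ge8$, this gives $Y\ge\frac38+\frac1{2k}$, and hence $Y^2\ge\frac{k+3}{8k}$. This event has probability at least $\beta$, and $E[Y^2]$ is the average of the $k$ numbers $E[YY_i]$. □

Fix such an $i$. In the erased experiment $F$ is small, whatever $A$ does.

**Lemma 2** *$E'[F]\le1/(kT)$ and $E'[F^2]\le1/T$.*

*Proof.* Here $J_i$ is independent of the pair $(h,(J_j)_{j\ne i})$, which determines $G_i$ and all $Y_j$ with $j\ne i$. Given this pair, $G_i=J_i$ has probability $1/T$. Therefore $E'[Y_jY_i]=0$ for $j\neq i$, and $E'[Y_i^2]\le1/T$. The claims follow from $E'[F]=E'[Y_i^2]/k$ and $F^2\le Y_i^2$. □

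Finally, the two experiments differ only in the labels of the instances that fall in $J_i$.

**Lemma 3** *For every integer $t\ge0$ with $K^t<\infty$,*

$$E[F]-E'[F]\ \le\ \sqrt{(K^t-1)\,E'[F^2]}+\frac{2m}{kT(t+1)} .$$

*Proof.* Condition on the cells $J_1,\dots,J_k$, the instances and the random bits, whose joint law is the same in both experiments. Then $F$ is a function of the label vector. Let $p$ and $q$ be the real and erased laws of that vector, and let $n$ be the number of instances in $J_i$.

Both laws are products, and they agree in $m-n$ coordinates. In each of the other $n$, the label is 1 with probability $1-\eta$ under $p$ and $\eta$ under $q$. For $0<\eta<1$, summing over label vectors gives $\sum(p-q)^2/q=\sum p^2/q-1=K^n-1$. When $n\le t$, Cauchy–Schwarz therefore yields

$$\sum(p-q)F\ \le\ \sqrt{(K^t-1)\sum qF^2}.$$

This also holds for $\eta\in\{0,1\}$, since then $n=t=0$ and $p=q$.

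When $n>t$, the left side is at most 2. Since $n$ has mean $m/(kT)$, Markov's inequality bounds the probability of this case by $m/(kT(t+1))$. Now average over the conditioning, using the concavity of the square root. □

## 5 Applications

### 5.1 Unions of intervals

Parts 1–3 below are the three parts of [11, Theorem 6].

**Theorem 4** *Let $k\ge1$, $\epsilon<1/16$, $\delta<1$ and $\eta\ne1/2$. If $A$ $(\epsilon,\delta)$-learns $\mathcal C_k$ from $m$ examples at noise rate $\eta$, then*

$$m\ \ge\ \frac{\beta(k+6)T-16}{32}\cdot\max\Big\{1,\ \frac{\ln\big(1+(\beta/16)^2\,T\big)}{\ln K}\Big\}. \tag{1}$$

*In particular, for each fixed $\delta<1$:*

*1. If $0<\eta_0\le\eta\le1-\eta_0$, then $m=\Omega\Big(\dfrac{d_{VC}}{\epsilon(1-2\eta)^2}\log\dfrac1\epsilon\Big)$, with a constant depending on $\eta_0$.*

*2. If $\epsilon\to0$ and $\eta\to0$ with $\log(1/\eta)=o(\log(1/\epsilon))$, then $m=\omega(d_{VC}/\epsilon)$.*

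*3. If $\eta=0$, then $m=\Omega(d_{VC}/\epsilon)$.*

*Proof.* Let $t\ge0$ be the largest integer with $K^t\le1+(\beta/16)^2T$. The three lemmas give

$$\beta\,\frac{k+3}{8k}-\frac1{kT}\ \le\ \frac\beta{16}+\frac{2m}{kT(t+1)},$$

that is, $m\ge(t+1)\big(\beta(k+6)T-16\big)/32$. By the choice of $t$, the number $t+1$ is at least the maximum in (1). This proves (1), which is trivial if its first factor is negative.

It remains to read off the three parts. Suppose that $\delta\le2/3$ (so that $6\beta T\ge16$) or that $\beta kT\ge32$. Then the first factor of (1) is at least $\beta kT/64=\Omega(d_{VC}/\epsilon)$, which gives part 3. By concavity,

$$\ln\big(1+(\beta/16)^2T\big)\ \ge\ (\beta/16)^2\ln(1+T)=\Omega(\log(1/\epsilon)).$$

Part 1 now follows from $\ln K\le K-1\le\frac{(1-2\eta)^2}{\eta_0(1-\eta_0)}$. Part 2 follows from $K=\frac1\eta+\frac1{1-\eta}-3\le\frac1\eta$ for $\eta<1/2$. □

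**Remark 1** *For $\delta\le2/3$, parts 1 and 3 hold uniformly over all $k\ge1$ and $\epsilon<1/16$. For larger $\delta$ they hold once $\beta kT\ge32$, so it is enough that either $k$ or $1/\epsilon$ be large. Some threshold is unavoidable, since a random member of a finite $\epsilon$-cover succeeds with positive probability using no examples.*

*The explicit inequality (11) of [11] has the same restriction: for $k\ge2$, its left side is positive only when $\beta kT>32$. That inequality is proportional to $1-\delta$ in its leading term. So is (1) as $\epsilon\to0$, while the constant that we obtain uniformly in $\epsilon$ for part 1 is of order $(1-\delta)^3$.*

**Remark 2** *The factor $Y$ in $F$ is needed only for $\delta$ close to 1. If $\beta\ge4/T$, and in particular if $\delta\le1/2$, one may take $F=Y_i$. Indeed $E[Y_i]\ge\beta/2-1/T\ge\beta/4$ for some $i$, while $E'[Y_i]=0$.*

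### 5.2 Other concept classes

Gentile and Helmbold extend their bound to half-spaces and rectangles through the embeddings of [13]. Our proof extends in the same way. It only needs the domain to split, up to null sets, into $k$ blocks of $T$ equiprobable cells, with every choice of one cell per block cut out by a concept.

For half-spaces in $\mathbb R^{2k}$, let block $i$ be the unit circle in coordinates $2i-1,2i$, divided into $T$ equal arcs. The arcs with midpoints $u_1,\dots,u_k$ are cut out by $\langle x,\sum_iu_i\rangle\ge\cos(\pi/T)$.

For axis-parallel rectangles in $\mathbb R^{2k}$, let block $i$ be the segment $\{se_{2i-1}+(1-s)e_{2i}:0\le s\le1\}$. The pieces $s\in[a_i,b_i]$ are cut out by $\prod_i\big([0,b_i]\times[0,1-a_i]\big)$.

In both cases (1) holds for the uniform distribution on the union of the blocks.

## 6 Conclusions and open problems

The Gentile–Helmbold bound is the product of two numbers: how many examples it takes to hit a given cell, and how many labels it takes to single that cell out among $T$ candidates. The three noise regimes differ only in the second number.

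Our argument relies on choosing the cells independently. The method of [11] also applies to any family of concepts of measure $O(\epsilon)$ with a large enough covering number. We do not know whether erasing a small part of the target can give a proof in that generality.

## References

[1] D. Angluin, P. Laird, "Learning from noisy examples", *Machine Learning*, vol. 2, pp. 343-370, 1988.

[2] P. Assouad, "Deux remarques sur l'estimation", *C. R. Acad. Sci. Paris, Sér. I*, vol. 296, pp. 1021-1024, 1983.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire, "The nonstochastic multiarmed bandit problem", *SIAM J. Comput.*, vol. 32, pp. 48-77, 2002.

[4] O. Bousquet, A. Elisseeff, "Stability and generalization", *J. Mach. Learn. Res.*, vol. 2, pp. 499-526, 2002.

[5] C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov, "Variable selection with Hamming loss", *Annals of Statistics*, vol. 46, pp. 1837-1875, 2018.

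[6] D. Chapman, H. Robbins, "Minimum variance estimation without regularity assumptions", *Ann. Math. Statist.*, vol. 22, pp. 581-586, 1951.

[7] X. Chen, A. Guntuboyina, Y. Zhang, "On Bayes risk lower bounds", arXiv:1410.0503, 2014.

[8] J. Duchi, M. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation", arXiv:1311.2669, 2013.

[9] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, "A general lower bound on the number of examples needed for learning", *Information and Computation*, vol. 82, pp. 247-261, 1989.

[10] V. Feldman, J. Vondrák, "Generalization bounds for uniformly stable algorithms", arXiv:1812.09859, 2018.

[11] C. Gentile, D. Helmbold, "Improved lower bounds for learning from noisy examples: an information-theoretic approach", in *Proc. of the 11th Conference on Comput. Learn. Th.*, 1998, pp. 104-115.

[12] S. Gerchinovitz, P. Ménard, G. Stoltz, "Fano's inequality for random variables", arXiv:1702.05985, 2017.

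[13] D. Helmbold, N. Littlestone, P. Long, "Apple tasting", *Information and Computation*, vol. 161, pp. 85-139, 2000.

[14] I. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book manuscript.

[15] P. Massart, É. Nédélec, "Risk bounds for statistical learning", *Annals of Statistics*, vol. 34, pp. 2326-2366, 2006.

[16] M. Raginsky, A. Rakhlin, "Lower bounds for passive and active learning", in *Advances in Neural Information Processing Systems 24*, 2011, pp. 1026-1034.

[17] N. Zhivotovskiy, S. Hanneke, "Localization of VC classes: beyond local Rademacher complexities", arXiv:1606.00922, 2016.
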